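# Gibbs sampling for well-specified hidden Markov chains: Polynomial-time convergence through spare states

Claude

*Autonomous unpublished manuscript*

**Abstract:** The single-site Gibbs sampler for a hidden Markov chain with $K$ states is geometrically ergodic, but it can need exponentially many iterations in the sample size $n$. We run the same sampler on $2n+1$ ordered copies of the state space, with a Dirichlet prior which makes passages between copies very unlikely. Let $K$ be fixed and let the data come from the model, the observations being either finitely valued or normal with unit covariance and means of norm at most $\sqrt{\log n}$. With high probability over the data, the sampler then comes within $1/n$ of the original $K$-state posterior in polynomially many iterations, from every initial value. Neither identifiability nor ergodicity is required. For normal observations and a fixed true parameter with positive transition probabilities and distinct means, the posterior is reached up to relabeling in $n^c$ iterations, where $c$ depends neither on $K$ nor on the dimension.

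**AMS Subject Classifications:** 62M05, 62F15, 60J22.

**Keywords:** Gibbs sampling; duality principle; mixing time; canonical paths; label switching.

## 1. Introduction

In a hidden Markov model, the observations $y_1,\dots,y_n$ are independent given an unobserved Markov chain $u_1,\dots,u_n$ on $\{1,\dots,K\}$, with

$$y_i\mid u\sim f(y_i\mid \xi_{u_i}),\qquad P(u_i=l\mid u_{i-1}=k)=p_{kl}.\tag{1.1}$$

Robert, Celeux and Diebolt (1993) proposed to simulate the posterior distribution of $\tau=(\boldsymbol P,\xi_1,\dots,\xi_K)$ by alternating a conjugate draw of $\tau$ with a sweep which updates the hidden states one at a time. Using the *duality principle* of Diebolt and Robert (1994), they proved that the error after $m$ iterations is at most $C\rho^m$, whatever the initial value. Their argument rests on the finiteness of the set of hidden paths and says nothing on the size of $\rho$. In fact $1-\rho$ can be exponentially small in $n$, because the sampler remains in the posterior mode where it starts. This difficulty is familiar from mixtures (Celeux, Hurn and Robert, 2000; Tosh and Dasgupta, 2014). It concerns the parameter itself, and so differs from the one addressed by forward–backward simulation of the path (Chib, 1996; Scott, 2002).

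The quantitative results obtained since then leave this difficulty aside. Sharp bounds for systematic sweeps, such as those of Blanca and Rafid (2026), concern spin systems with a given parameter. For hierarchical models with unknown parameters, Ascolani and Zanella (2024) and Ascolani, Roberts and Zanella (2024) obtain bounds from warm or specially constructed initial distributions. The guarantees of Yang, Balakrishnan and Wainwright (2017) for the Baum–Welch algorithm are also local. Global guarantees exist for methods of other kinds: spectral estimators under rank conditions (Hsu, Kakade and Zhang, 2012), and exact summation over sufficient statistics, in a polynomial time whose exponent grows like $K^2$ (Han, Jiang and Wu, 2024). We know of no published polynomial bound, valid from an arbitrary start, for a Gibbs sampler on (1.1) with unknown parameters.

We show that the original sampler has such a bound once it is given *spare states*. The state space is replaced by $2n+1$ copies, which the hidden chain can only visit in increasing order. The algorithm still consists of conjugate draws and single-site updates, without likelihood evaluation, tempering or preliminary estimate. When the data come from (1.1), the posterior almost always uses a single copy, and the parameter of this copy essentially follows the original posterior. The dynamics change, however: an empty copy can take over one observation, then its neighbor, and eventually the whole sample.

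Theorem 2 gives polynomial convergence from every start, label switching included, for the two families of observations of Section 2. Its exponent is proportional to the dimension of $\tau$, and Corollary 3 extends it to an unknown but bounded number of states. Theorem 4 treats regular normal models, where convergence up to relabeling holds with an exponent which is an absolute constant. The sampler is therefore not simply searching the parameter space at random. Proposition 6 shows that Theorem 2 fails without the copies.

Several ingredients are borrowed. Left-to-right chains represent change points in Chib (1998), and empty components help mixture samplers in Richardson and Green (1997). The growth of a good phase from a small seed is the mechanism of spatial coupling in coding theory (Kudekar, Richardson and Urbanke, 2011). We use random canonical paths (Jerrum and Sinclair, 1989; Sinclair, 1992), ordered along the line as in Berger et al. (2005), and the entropy argument of Liu et al. (2024) for chains which have not fully mixed.

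## 2. Bayesian estimation with spare states

We consider two families. Either $f(\cdot\mid\xi)$ is the density of $\mathscr N_r(\xi,\mathrm{Id})$, with prior $\mathscr N_r(0,\mathrm{Id})$, or $\xi$ is a probability vector on $r+1$ letters, with uniform prior. In both cases $f\le1$. The rows of $\boldsymbol P$ have the Dirichlet prior $\mathscr D(1,\dots,1)$, and all components are independent. We write $\Pi$ for this prior and $d=K(K-1)+Kr$ for the dimension of $\tau$, with $K\ge2$. The first state is given a uniform prior instead of being fixed.

For an interval $I=\{s,\dots,t\}$ and $u\in\{1,\dots,K\}^I$, set

$$f_I(u\mid\tau)=\frac1K\prod_{i=s+1}^t p_{u_{i-1}u_i}\prod_{i=s}^t f(y_i\mid\xi_{u_i}),\qquad F_I(u)=\int f_I(u\mid\tau)\,\Pi(\mathrm d\tau),$$

$$L_I(\tau)=\sum_u f_I(u\mid\tau),\qquad M_I=\int L_I\,\mathrm d\Pi,\qquad S_I=\sup_\tau L_I(\tau),$$

and $g_I(u\mid\tau)=f_I(u\mid\tau)/L_I(\tau)$. The index is dropped when $I=\{1,\dots,n\}$. Our target is

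$$\pi_K(\mathrm d\tau\mid y)\propto L(\tau)\,\Pi(\mathrm d\tau).\tag{2.1}$$

The *enlarged model* has states $(b,k)$, where $1\le k\le K$ and $1\le b\le R=2n+1$ is the *copy*. Each state has its own emission parameter, with the prior above, and $z_1$ is uniform on the $RK$ states. The row of $(b,k)$ has a Dirichlet prior whose parameter at $(b',l)$ is

$$1\ \text{ if } b'=b,\qquad \alpha=n^{-a}\ \text{ if } b'>b,\tag{2.2}$$

transitions to earlier copies being forbidden. The constant $a\ge15$ is specified below. We call $\theta$ the parameter of this model, $\pi$ the joint posterior of $(\theta,z)$, and $g$ the posterior of $z$. A *path* is a sequence $z$ whose copy index is nondecreasing.

Iteration $m$ draws $\theta^{(m)}$ from the conjugate distribution $\pi(\theta\mid y,z^{(m-1)})$. It then produces $z^{(m)}$ by updating $z_1,\dots,z_n$ in turn according to

$$\pi(z_i\mid y,\theta,z_{j\ne i})\propto p_{z_{i-1}z_i}\,f(y_i\mid\xi_{z_i})\,p_{z_iz_{i+1}}.\tag{2.3}$$

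Here the first factor is $1/(RK)$ for $i=1$, and the last is 1 for $i=n$. For fixed $K$ and $r$, an iteration takes $O(n^2)$ operations and elementary draws.

Each copy $b$ carries a $K$-state parameter $\tau_b$, made of its emission parameters and of its diagonal block of the transition matrix, with rows normalized. The *output* $\tau^{(m)}$ is the parameter, in $\theta^{(m)}$, of the copy containing $z_1^{(m-1)}$. We denote the distributions of $z^{(m)}$, $\theta^{(m)}$ and $\tau^{(m)}$ by $g^m$, $\pi^m$ and $\pi_K^m$.

Throughout, $n$ is large, and the positive constants $c,C$ may depend on $K,r,a$. We write $A\lesssim B$ when $A\le n^\kappa B$ for large $n$, with an *absolute* constant $\kappa$. In Section 4, the constants $c,C$ and the meaning of "large" may also depend on the true parameter, but $\kappa$ may not.

A path splits into *segments* $(I,b,u)$, where $I$ is the interval spent in copy $b$ and $u$ is the sequence of states used there. Integrating out the Dirichlet rows gives

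$$g(z)\propto W(z)=\prod_{\text{segments}}\omega(I,b,u),\qquad \frac{\alpha}{4n}F_I(u)\le\omega(I,b,u)\le K\alpha F_I(u).\tag{2.4}$$

Indeed, with $a_b=(R-b)K\alpha$, Pólya's urn formula shows that $\omega/F_I(u)$ can be taken as the product of three factors:

- The transitions inside the segment contribute $\prod_k\prod_{j=0}^{n_k-1}(K+j)/(K+a_b+j)$, where $n_k$ counts those from state $k$. This lies in $[1-nRK\alpha,1]$.
- The exit from the last state $k$ contributes $\alpha/(K+a_b+n_k)$. If $n\in I$, we put the constant $\alpha$ instead.
- If $1\notin I$, a factor $K$ cancels the initial $1/K$ in $F_I$.

In particular, a path with one segment has weight $\alpha F(u)(1+O(n^2\alpha))$. Given $z$, the parameters of its segments are independent, with distributions $f_I(u\mid\tau)\Pi(\mathrm d\tau)/F_I(u)$.

In the normal case we work on the event

$$\max_i|y_i|^2\le 11\log n.\tag{2.5}$$

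It has probability $1-O(1/n)$ when the true means have norm at most $\sqrt{\log n}$.

For a multinomial row with $j$ cells, the ratio of maximal to integrated likelihood is at most $(n+1)^{j-1}$. For a normal mean it is at most $(n+1)^{r/2}\exp(\max_i|y_i|^2/2)$. Hence

$$f_I(u\mid\tau)\le\Gamma F_I(u),\qquad S_I\le\Gamma M_I,\qquad\text{where }\Gamma=n^{8d}.\tag{2.6}$$

The predictive density of any $y_i$, given any set of other observations allocated to the same state, is at least $n^{-23}$. The predictive probability of an allowed transition is at least $\alpha/(2n)$. As the marginal density of $y$ is at most 1, every path satisfies

$$g(z)\ge e^{-n^2}.\tag{2.7}$$

Let $E_0$ and $E_i$ be the conditional expectations under $\pi$ given $z$ and given $(\theta,z_{j\neq i})$. If $z^{(m)}$ has density $h$ with respect to $g$, then $z^{(m+1)}$ has density $Th$, where $T=E_0E_n\cdots E_1$. We write $\|\cdot\|$ for the norm of $L^2(\pi)$, $\operatorname{Ent}h=\int h\log h\,\mathrm d\pi$, and

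$$\mathscr E(\phi)=\sum_z g(z)\sum_{z'\sim z}\big(\phi(z)-\phi(z')\big)^2,$$

where $z'\sim z$ means that the two paths differ at one site.

**Lemma 1.** *For every function $\phi(z)$, every density $h(z)$ and every $m\ge1$,*

(i) $\mathscr E(\phi)\lesssim\alpha^{-2}(\|\phi\|^2-\|T\phi\|^2)$;

(ii) $\mathscr E(\sqrt h)\lesssim\alpha^{-2}(\operatorname{Ent}h-\operatorname{Ent}Th)$;

(iii) $\mathscr E(T^m\phi)\lesssim\alpha^{-2}m^{-1/2}\|\phi\|^2$.

**Proof.** (i) The normalizing sum in (2.3) is at most 1. After averaging over $\theta$ given $z$, each allowed change of $z_i$ thus has probability at least $(\alpha/2n)^2n^{-23}$. It follows that

$$\mathscr E(\phi)\lesssim\alpha^{-2}\sum_{i=1}^n\|\phi-E_i\phi\|^2.$$

Put $\phi_0=\phi$ and $\phi_i=E_i\phi_{i-1}$. Since $\phi_i$ is in the range of the projection $E_i$,

$$\|\phi-E_i\phi\|^2\le\|\phi-\phi_i\|^2\le n\sum_{j=1}^n\|\phi_{j-1}-\phi_j\|^2\le n(\|\phi\|^2-\|T\phi\|^2).$$

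(ii) Put $h_0=h$ and $h_i=E_ih_{i-1}$, and repeat the argument with $\sqrt{h_i}$ in place of $\phi_i$. The squared Hellinger distance $\|\sqrt{h_{i-1}}-\sqrt{h_i}\|^2$ is at most the Kullback divergence, which equals $\operatorname{Ent}h_{i-1}-\operatorname{Ent}h_i$.

(iii) The same telescoping, classical for products of projections (Halperin, 1962), gives $\|\phi-T\phi\|^2\le(n+1)(\|\phi\|^2-\|T\phi\|^2)$. The sequence $\|T^m\phi-T^{m+1}\phi\|^2$ is nonincreasing, and its sum is at most $(n+1)\|\phi\|^2$. Therefore

$$\|T^m\phi\|^2-\|T^{m+1}\phi\|^2\le2\|\phi\|^2\sqrt{(n+1)/m},$$

and (i) applies. □

We shall bound variances by $\mathscr E$ as follows. Let $w_0,w_1,\dots,w_{\rm end}$ be a random sequence of paths, with at most $N$ steps, each changing at most one site. By the Cauchy–Schwarz inequality,

$$\mathbb E\big(\phi(w_0)-\phi(w_{\rm end})\big)^2\le N\,\Big\{\max_w\frac{\sum_{j\ge1}P(w_j=w)}{g(w)}\Big\}\,\mathscr E(\phi).\tag{2.8}$$

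The term in braces is the *congestion*. The inequality remains true if the expectation and the probabilities are restricted to a common event.

## 3. Convergence in polynomial time

**Theorem 2.** *Let $a\ge8d+12$. Suppose that $y$ is generated by (1.1), with any initial distribution and any parameter $\tau^*$, subject in the normal case to $\max_k|\xi_k^*|\le\sqrt{\log n}$. There is an absolute constant $c_0$ such that, for $n$ larger than a bound depending only on $K,r,a$, the following holds with probability at least $1-C/n$, simultaneously for all initial paths.*

(i) *For every $m\ge 0$, with $\rho=1-n^{-c_0a}$,*

$$\|\pi^{m+1}-\pi(\cdot\mid y)\|_1\le\|g^m-g\|_1\le e^{n^2}\rho^m.$$

(ii) *For every $m\ge n^{c_0a+3}$,*

$$\|\pi_K^m-\pi_K(\cdot\mid y)\|_1\le1/n.$$

**Proof.** Let $\tau^\circ$ be obtained from $\tau^*$ by replacing $p^*_{kl}$ with $(1-1/n)p^*_{kl}+1/(nK)$, and put $L_I^\circ=L_I(\tau^\circ)$. Then $L_I^\circ\ge L_I(\tau^*)/e$ and, for adjacent intervals,

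$$L^\circ_IL^\circ_J/n\le L^\circ_{I\cup J}\le KL^\circ_IL^\circ_J.\tag{3.1}$$

The true density of $(y_i)_{i\in I}$ is at most $KL_I(\tau^*)$, and $M_I$ is a probability density. So $M_I/L_I^\circ$ has expectation at most $eK$. By Markov's inequality, with probability $1-O(1/n)$,

$$M_I\le n^3L_I^\circ\quad\text{for all intervals }I.\tag{3.2}$$

We fix data satisfying (3.2) and, in the normal case, (2.5).

(i) Fix a copy $b$. Draw $z\sim g$ and, independently, $U\sim g(\cdot\mid\tau^\circ)$, and consider the event that $z$ does not use $b$. There is then a unique $t\in\{0,\dots,n\}$ such that $z$ uses copies below $b$ up to time $t$ and copies above $b$ afterwards.

Replace $z_i$ by $(b,U_i)$ successively for $i=t+1,\dots,n$, and then for $i=t,t-1,\dots,1$. All the intermediate sequences are paths. The last one, denoted by $(b,U)$, has a single segment.

An intermediate path $w$ consists of a segment $(J,b,u)$ and of a remainder $v$ outside $J$. Thus $W(w)=W(v)\,\omega(J,b,u)$, where $W(v)$ is the product of the weights of the segments of $v$.

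A path $z$ leading to $w$ agrees with $v$ outside $J$, and none of its segments extends beyond both ends of $J$. Its segments cut $J$ into pieces. At most two of these are *end pieces*, which prolong a segment of $v$. The other $q\ge0$ are *complete* segments.

We sum $W(z)$ over the contents of the pieces. Joining two sequences multiplies the product of their densities by at most $K$. By (2.4), the weight $W(v)$ is therefore multiplied by at most

$$Cn\sup_\tau L_I(\tau)\ \text{ for an end piece }I,\qquad CR\alpha\int L_I\,\mathrm d\Pi\ \text{ for a complete piece }I.\tag{3.3}$$

There are at most $(n+1)^{q+1}$ ways of cutting $J$. By (2.6), (3.1) and (3.2), the paths leading to $w$ have total weight at most

$$W(v)L_J^\circ\,(Cn^4\Gamma)^2\sum_{q\ge0}\{n(n+1)\}^{q+1}(CR\alpha n^3)^q\lesssim\Gamma^2W(v)L_J^\circ.$$

On the other hand, (3.1), (2.6) and (2.4) give

$$P(U_J=u)\le(Kn)^2\frac{f_J(u\mid\tau^\circ)}{L_J^\circ}\lesssim\frac{\Gamma\,\omega(J,b,u)}{\alpha L_J^\circ}.$$

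The factors $L_J^\circ$ cancel, and $w$ can only occur at step $|J|$. The congestion is thus $\lesssim\Gamma^3/\alpha$. With $\phi_b=\mathbb E\phi(b,U)$, (2.8) and Jensen's inequality yield

$$\sum_{z\text{ not using }b}g(z)\big(\phi(z)-\phi_b\big)^2\lesssim\Gamma^3\alpha^{-1}\mathscr E(\phi).\tag{3.4}$$

Since $R=2n+1$, any two paths have an unused copy in common. Hence $\operatorname{Var}_g\phi$ is at most twice the sum over $b$ of the left-hand side of (3.4). By Lemma 1(i) and $\Gamma\le1/\alpha$, every centered $\phi$ satisfies

$$\|\phi\|^2\lesssim\alpha^{-6}(\|\phi\|^2-\|T\phi\|^2).$$

So $\|T\phi\|\le\rho\|\phi\|$ for a suitable absolute $c_0$. We apply this to $h-1$, where $h$ is the initial density, and use (2.7). This proves the second inequality in (i). The first is the duality principle: $\pi^{m+1}$ and $\pi(\cdot\mid y)$ are the images of $g^m$ and $g$ under the same kernel.

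(ii) By (2.4), (3.1) and (3.2), the paths with $s$ segments have total weight at most $n^{2(s-1)}(KR\alpha n^3)^sL^\circ$. Those with one segment have total weight at least $R\alpha M/2\ge R\alpha L^\circ/(2\Gamma)$. The posterior probability of several segments is therefore at most $C\Gamma R\alpha n^8=O(n^{-3})$.

Given that there is one segment, its sequence of states has probability proportional to $F(u)(1+O(n^2\alpha))$. Its parameter, given $u$, has the same distribution as in the $K$-state model. The stationary distribution of the output is thus within $O(n^{-3})$ of (2.1), and (i) completes the proof. □

The true chain may be reducible, periodic, or representable with fewer than $K$ states. Copies of unequal sizes also allow for estimation of the number of states, which Robert, Rydén and Titterington (2000) treated by reversible jumps.

**Corollary 3.** *Use $2n+1$ copies of each size $1,\dots,K$, in any order, with the prior (2.2). Let $z_1$ be drawn by choosing a copy uniformly, then one of its states uniformly. Under the assumptions of Theorem 2, its conclusions hold, the output being the size and the parameter of the copy, and the target being their joint posterior under the uniform prior on the size.*

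**Proof.** The bounds (2.4), (2.6) and (3.2) hold for each size, with the same $L_I^\circ$. We use (3.4) only for copies of size $K$, of which any two paths leave one unused. These copies also provide the lower bound on the weight of the paths with one segment. Only the constants $C$ change. □

## 4. An exponent free of the number of states

We now take normal observations and a fixed *regular* parameter $\tau^*$, meaning that all $p^*_{kl}$ are positive and the means are distinct. The initial distribution of the true chain is arbitrary. A function of $\tau$ is *symmetric* if it is invariant under the $K!$ relabelings $\sigma$.

**Theorem 4.** *Let $a\ge15$ and let the data come from a regular normal model. There is an absolute constant $c_1$ such that, with probability tending to one,*

$$\big|\mathbb E\,\psi(\tau^{(m)})-\mathbb E^{\pi_K}[\psi(\tau)\mid y]\big|\le1/n\tag{4.1}$$

*for every initial path, every $m\ge n^{c_1a}$ and every symmetric measurable $\psi$ with $|\psi|\le1$. In particular, for $a=15$, the exponent does not depend on $K$, $r$ or $\tau^*$.*

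Write $L_I^*=L_I(\tau^*)$ and $n_0=n^{1/(2d)}$. Let $\mathscr U$ be the closed ball of radius $\delta$ around $\tau^*$. We take $5\delta$ smaller than the distances between the true means, and such that the transition probabilities are bounded below on the ball of radius $2\delta$.

For $\tau\in\mathscr U$, joining two sequences changes the product of their densities by a factor between $c$ and $C$. In particular, for adjacent intervals,

$$c\le L_{I\cup J}(\tau)/\{L_I(\tau)L_J(\tau)\}\le C.\tag{4.2}$$

On the larger ball, the Hessian of $\log f_I(u\mid\cdot)$ is bounded by $C|I|$, whatever $u$ and $y$. By Jensen's inequality, the average of $f_I(u\mid\cdot)$ over the ball of radius $\delta|I|^{-1/2}$ around $\tau\in\mathscr U$ is at least $cf_I(u\mid\tau)$. Hence

$$f_I(u\mid\tau)\le C|I|^{d/2}F_I(u),\qquad\tau\in\mathscr U.\tag{4.3}$$

The next lemma makes the likelihood theory of Leroux (1992) and Bickel, Ritov and Rydén (1998) uniform over intervals.

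**Lemma 5.** *For $\delta$ small enough, with probability tending to one, the following holds for all intervals $I$.*

(i) *If $|I|\ge n_0$, then $\nabla^2\log L_I\preceq-c|I|\,\mathrm{Id}$ on $\mathscr U$.*

(ii) *If $|I|\ge n_0$, then $L_I(\tau)\le e^{-c|I|}L_I^*$ outside $\bigcup_\sigma\sigma\mathscr U$.*

(iii) *$S_I\le n^4L_I^*$.*

**Proof.** (i) For $\tau$ in a fixed small ball around $\tau^*$, the distribution $g_I(\cdot\mid\tau)$ is that of a nonhomogeneous Markov chain which satisfies Doeblin's condition uniformly in $y$ (Cappé, Moulines and Rydén, 2005, Section 4.3). Joint cumulants of two or three functions of pairs $(u_i,u_{i+1})$ therefore decrease geometrically with the diameter of their sites.

The derivatives of $\log L_I$ are sums of means and of such cumulants. Their arguments are derivatives of the terms of $\log f_I$, and are bounded by $C(1+|y_i|)$. Thus

$$|\nabla^j\log L_I|\le C\sum_{i\in I}(1+|y_i|)^j,\qquad j=1,2,3.\tag{4.4}$$

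The ratio in (4.2) is the expectation of $Kp_{u_tu_{t+1}}$ under $g_I\otimes g_J$, where $t$ is the junction. Its first two derivatives only involve cumulants with an argument at $t$. Hence

$$|\nabla^2\log L_{I\cup J}-\nabla^2\log L_I-\nabla^2\log L_J|\le C\big(1+\max_{i\in I\cup J}|y_i|\big)^2.\tag{4.5}$$

The same bound applies to the change in the Hessian when the uniform initial distribution is replaced by a row of $\boldsymbol P^*$.

Next, the Fisher information at $\tau^*$ of $t$ observations is at least $ct\,\mathrm{Id}$ for large $t$, whatever the fixed initial distribution. To see this, note that normal densities with distinct means and their first derivatives are linearly independent. So are, consequently, the $d$ partial derivatives of the stationary density of $(y_i,y_{i+1})$. There is then a bounded function $\chi$, with values in $\mathbb R^d$, whose stationary mean has an invertible Jacobian $D$. The statistic $\sum_{i<t}\chi(y_i,y_{i+1})$ has variance $O(t)$, and its mean has Jacobian $tD+O(1)$. The Cramér–Rao inequality gives the claim.

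Now cut $I$ into blocks of length $t=\lceil\log^2n\rceil$, the last one possibly shorter. By (4.4), (4.5) and (2.5), the junctions and the two extreme blocks contribute $o(|I|)$ to the Hessian at $\tau^*$. The Hessian of any other block has conditional expectation at most $-(ct-C\log t)\mathrm{Id}$, given the earlier observations and true states.

After centering, these Hessians are martingale differences whose $L^p$ norms are at most $C_pt$, by (4.4). By Burkholder's inequality, their sum exceeds $\varepsilon|I|$ in norm with probability at most $C_{p,\varepsilon}(|I|/t)^{-p/2}$. This is $o(n^{-2})$ for $p$ large. In the same way, $\sum_{i\in I}(1+|y_i|)^3\le C|I|$ except with probability $o(n^{-2})$. A union bound gives (i) at $\tau^*$, and (4.4) with $j=3$ extends it to $\mathscr U$ for small $\delta$.

(ii) Compactify the parameter space by allowing $\xi_k=\infty$, with $f(\cdot\mid\infty)=0$. Such a state can be regarded as emitting a special symbol.

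Under any $\tau$, the empirical distribution of the pairs $(y_i,y_{i+1})$ converges almost surely to the stationary pair distribution of a recurrent class. By identifiability of normal mixtures (Yakowitz and Spragins, 1968), this limit can be that of $\tau^*$ only if $\tau$ is a relabeling of $\tau^*$. Otherwise the laws of the two processes are mutually singular, so that $\int(L_B(\tau)L_B^*)^{1/2}\,\mathrm dy_B\to0$ as the length of the block $B$ grows.

By dominated convergence, such a $\tau$ has a neighborhood $V$ and a block length $t$ with

$$\int\big(L_B^*\sup_VL_B\big)^{1/2}\,\mathrm dy_B\le\frac1{2K},\qquad|B|=t.$$

Since $L_{I\cup J}\le KL_IL_J$ for all parameters, the corresponding integral for $I$ is at most $C2^{-|I|/t}$. The true density of $y_I$ is at most $KL_I^*$. Markov's inequality thus gives $\sup_VL_I\le e^{-c|I|}L_I^*$, except with probability $Ce^{-c|I|}$. We conclude by a finite covering and a union bound.

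(iii) Let $\Pi_I$ be any probability measures chosen independently of the data. As for (3.2), with probability tending to one, $\int L_I\,\mathrm d\Pi_I\le n^3L_I^*$ for all $I$.

If $|I|<n_0$, let $\Pi_I$ make the rows uniform, and the means uniform on the ball of radius $1+\sqrt{11\log n}$. By (2.5), $S_I$ is attained at a point $\tau$ whose means have norm at most $\sqrt{11\log n}$. Consider the parameters $\tau'$ with $\boldsymbol P'\ge(1-1/|I|)\boldsymbol P$ entrywise and $|\xi_k'-\xi_k|\le1/(|I|\log n)$. They satisfy $L_I(\tau')\ge cS_I$ and have mass at least $c(|I|\log^2n)^{-d}\ge n^{-2/3}$. This proves (iii) for short intervals.

If $|I|\ge n_0$, let $\Pi_I$ have density proportional to $(|I|^{-1/2}+|\tau-\tau^*|)^{-d}$ on the ball of radius $2\delta$. The normalizing integral is $O(\log n)$. By (ii) and symmetry, $S_I$ is attained at some $\hat\tau_I\in\mathscr U$. Put $x=S_I/L_I^*$ and $\Delta=|I|^{1/2}|\hat\tau_I-\tau^*|$. By (i), $\Delta^2\le C\log x$. Averaging around $\hat\tau_I$, as for (4.3), gives

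$$n^3\ge\frac{c\,x}{(1+\Delta)^d\log n}\ge\frac{c\,x}{(1+\log x)^{d/2}\log n}.$$

Hence $x\le n^4$ for large $n$. □

We record two consequences. By (i) and (iii),

$$L_I(\tau)\le n^4L_I^*\exp(-c|I|\,|\tau-\hat\tau_I|^2),\qquad\tau\in\mathscr U,\ |I|\ge n_0.\tag{4.6}$$

Integrating, and using (ii) for long intervals and $n_0^{d/2}=n^{1/4}$ for short ones, we get

$$M_I\le n^5|I|^{-d/2}L_I^*\quad\text{for all }I.\tag{4.7}$$

**Proof of Theorem 4.** We fix data satisfying (2.5) and Lemma 5. Draw $(\theta,z)\sim\pi$ and, independently, $U\sim g(\cdot\mid\tau^*)$.

Call a segment *good* if its length is at least $n_0$ and its parameter lies in some $\sigma\mathscr U$. If there is a good segment, the *seed* is the longest one, the leftmost in case of ties. We then denote its length by $\ell$, its copy by $b$ and its relabeling by $\sigma$. If there is none, the seed is empty, $\ell=n_0$, $b$ is the first unused copy, and $\sigma$ is the identity.

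Put $\Lambda=(b,\sigma)$ and $\phi_{(b,\sigma)}=\mathbb E\phi(b,\sigma U)$. We first prove that

$$\|\phi-\phi_\Lambda\|^2\lesssim\alpha^{-1}\mathscr E(\phi).\tag{4.8}$$

By (2.8), it suffices to lead $z$ to $(b,\sigma U)$ in at most $n^3+n$ steps, with congestion $\lesssim\alpha^{-1}$.

*Step 1: correcting the seed.* Suppose that the seed occupies a nonempty interval $I$ and has parameter $\tau$. By symmetry we may take $\sigma$ to be the identity. For $0\le j\le n^2$, let $\tau_j=\tau+\lambda_j(\tau^*-\tau)$, with $\lambda_j=j/n^2$.

Let $u^0$ be the sequence of states of the seed. Draw independent $u^j\sim g_I(\cdot\mid\tau_j)$ for $0<j<n^2$, and let $u^{n^2}=U_I$. We change $u^{j-1}$ into $u^j$ from left to right, leaving the remainder $v$ of the path untouched.

By (2.4), the initial weight of $(v,u^0,\tau)$ is at most $C\alpha W(v)L_I(\tau)g_I(u^0\mid\tau)\,\mathrm d\tau$. Three comparisons hold up to a constant factor:

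- The distributions $g_I(\cdot\mid\tau_{j-1})$ and $g_I(\cdot\mid\tau_j)$ are comparable, since $|\nabla\log f_I|\le Cn\sqrt{\log n}$.
- Each is comparable to the product of its marginals on the two sides of any cut.
- The distribution of $U_I$ is comparable to $g_I(\cdot\mid\tau^*)$.

At a given step of stage $j$, the weight arriving at $w=(v,(I,b,u))$ is therefore at most

$$C\alpha W(v)\int_{\mathscr U}\frac{L_I(\tau)}{L_I(\tau_j)}f_I(u\mid\tau_j)\,\mathrm d\tau.\tag{4.9}$$

By concavity of $\log L_I$ and (4.6),

$$\frac{L_I(\tau)}{L_I(\tau_j)}\le\Big(\frac{L_I(\tau)}{L_I^*}\Big)^{\lambda_j}\le n^4\exp(-c\lambda_j|I|\,|\tau-\hat\tau_I|^2).$$

If $\lambda_j\le1/2$, the change of variable from $\tau$ to $\tau_j$ costs at most $2^d$, so the integral in (4.9) is at most $Cn^4F_I(u)$. If $\lambda_j>1/2$, we obtain the same bound from (4.3), because the Gaussian integral supplies a factor $|I|^{-d/2}$. So (4.9) is $\lesssim W(w)$. Summing over the segments of $w$, the relabelings and the steps, we find a congestion $\lesssim1$.

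*Step 2: growing the seed.* We now write $(b,\sigma U_i)$ at the other sites, first to the right of the seed and then to its left. An empty seed starts at the place where copy $b$ fits, as in Theorem 2.

Consider an intermediate path $w=(v,(J,b,u))$, and fix $\sigma$ and the interval of the seed. The rest of $J$ is cut into end pieces and complete pieces. By the choice of the seed, a piece longer than $\ell$ belongs to a segment whose parameter is outside every relabeling of $\mathscr U$. In (3.3), we may restrict the supremum and the integral accordingly. Lemma 5(ii) for these pieces, and Lemma 5(iii) for the others, bound both by

$$e\,n^4e^{-|I|/\ell}L_I^*\tag{4.10}$$

for every piece $I$. Here we use $1/\ell\le1/n_0\le c$.

By (4.7), a nonempty seed $I$ contributes at most $C\alpha n^5\ell^{-d/2}L_I^*$. An empty seed contributes $1=n^{1/4}\ell^{-d/2}$. We multiply these factors using (4.2). Each additional complete piece, with the choice of its endpoint, costs $O(nR\alpha n^4)=o(1)$, so the sum over cuts converges as before. The total weight leading to $w$ is thus

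$$\lesssim W(v)\,L_J^*\,\ell^{-d/2}e^{-|J|/\ell}.$$

By (4.2) and (4.3),

$$P(\sigma U_J=u)\le C|J|^{d/2}F_J(u)/L_J^*.$$

Apart from constants, the product of these two bounds depends on the dimension only through

$$(|J|/\ell)^{d/2}e^{-|J|/\ell}\le C.$$

It is therefore $\lesssim W(v)F_J(u)\lesssim\alpha^{-1}W(w)$. Summation over the segment $J$ of $w$, the seed and $\sigma$ costs at most $Cn^3$. This proves (4.8).

*Step 3: the posterior given $\Lambda$.* Let $G$ be the event that $z$ has a single segment and that this segment is good. By (4.3), the paths with one segment have total weight at least $cR\alpha n^{-d/2}L^*$.

A path with $s$ segments has one of length at least $n/s$. By (4.7), these paths have total weight at most

$$n^{s-1}(CR\alpha n^5)^s(n/s)^{-d/2}L^*.\tag{4.11}$$

Together with Lemma 5(ii), this gives $\pi(G^c)\le C\alpha n^{12}=O(n^{-3})$.

On $G\cap\{\Lambda=(b,\sigma)\}$, the output has a density with respect to $\Pi$ which is proportional to $L(\tau)\mathbb I_{\sigma\mathscr U}(\tau)(1+O(n^2\alpha))$, with the same constant for all $(b,\sigma)$. Hence, for each value $\lambda$ of $\Lambda$ and each symmetric $\psi$ with $|\psi|\le1$,

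$$\pi(\Lambda=\lambda)\ge\frac1{2RK!},\qquad\big|\mathbb E^\pi[\psi\mid\Lambda=\lambda]-\mathbb E^{\pi_K}[\psi\mid y]\big|\le\frac C{n^2}.\tag{4.12}$$

*Step 4: conclusion.* Let $h_m$ be the density of $z^{(m)}$ with respect to $g$. By (2.7), $\operatorname{Ent}h_0\le n^2$. By Lemma 1(ii) and (4.8), there is thus an $m_0\lesssim\alpha^{-3}$ such that $\phi=\sqrt{h_{m_0}}$ satisfies $\|\phi-\phi_\Lambda\|\le n^{-2}$.

Put $\tilde h=E_0(\phi_\Lambda^2)$. Then $\|h_{m_0}-\tilde h\|_{L^1(\pi)}\le3n^{-2}$. Moreover $\|\phi_\Lambda\|\le2$, so that (4.12) gives $0\le\tilde h\le8RK!\le n^2$.

Now apply Lemma 1(iii) and (4.8) to $\tilde h$. There is an $m_1\lesssim\alpha^{-6}$ such that, for *every* $j\ge m_1$, $T^j\tilde h$ is within $n^{-2}$ in $L^2(\pi)$ of a nonnegative function of $\Lambda$. As $T$ contracts $L^1$, $h_{m_0+j}$ is within $4n^{-2}$ of this function in $L^1(\pi)$.

Finally, $h_{m_0+j}$ is the density of $(\theta^{(m_0+j+1)},z^{(m_0+j)})$ with respect to $\pi$. The second part of (4.12) then gives (4.1). □

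Since (4.1) holds from every initial path, it also controls the average along a single run. For $\psi$ centered at its Bayes estimator, two terms at distance $n^{c_1a}$ or more have a product of expectation $O(1/n)$. The average of the first $n^{c_1a+1}$ or more values of $\psi(\tau^{(m)})$ therefore approximates the Bayes estimator with mean square error $O(1/n)$.

The last result makes precise the label-switching obstruction described by Celeux, Hurn and Robert (2000). It also shows that convergence of the whole path, unlike (4.1), requires an exponent growing with $d$.

**Proposition 6.** *For data from a regular normal model, the following holds with probability tending to one.*

(i) *For the sampler with a single copy, there is an initial path such that $\|\pi_K^m-\pi_K(\cdot\mid y)\|_1\ge1/2$ for all $1\le m\le e^{cn}$.*

(ii) *For the enlarged sampler with $a\ge15$, there is an initial path such that $\|g^m-g\|_1\ge1$ for all $m\le n^{d/2}$.*

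**Proof.** (i) Let $A_\sigma$ be the event that $\tau\in\sigma\mathscr U$ and that each $\xi_k$ is within $\delta$ of its conditional mean given $u$. By Lemma 5(ii) and (4.3), $\tau$ is in some $\sigma\mathscr U$ except with posterior probability $e^{-cn}$.

At least half of the $y_i$ lie in a fixed ball. At these sites, given such a $\tau$ and the other states, each state has probability at least $c$. Except with exponentially small probability, all states are then visited at least $cn$ times, in which case the conditional variances of the $\xi_k$ are $O(1/n)$. Thus $\bigcup_\sigma A_\sigma$ has posterior probability at least $1-e^{-cn}$.

On this union, each of $\tau$ and $u$ determines $\sigma$, so no elementary update goes directly from one $A_\sigma$ to another. Start from the posterior conditioned on one of them. Each later distribution is at most $2K!$ times the posterior. With probability tending to one, the sampler therefore stays in this set for $e^{c'n}$ iterations, and the same is true for some deterministic initial path. Since $\pi_K(\sigma\mathscr U\mid y)\le1/K!\le1/2$, (i) follows.

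(ii) Let $D_b$ be the set of paths with a segment longer than $2n/3$ in copy $b$. By Step 3, $1/(2R)\le g(D_b)\le2/R$. A path with $s$ segments which belongs to no $D_b$ has a second longest segment of length at least $n/(3s)$. This adds a factor $(n/3s)^{-d/2}$ to (4.11), so these paths have probability $O(n^{-d/2-3})$.

A single update cannot lead from $D_b$ to $D_{b'}$ with $b'\neq b$. Starting from $g(\cdot\mid D_b)$, the probability of leaving $D_b$ within $n^{d/2}$ sweeps is thus $O(1/n)$, and we conclude as in (i). □

## 5. Conclusion

For the well-specified models considered here, conjugate draws and single-site updates suffice for Bayesian estimation in polynomial time from any starting point. The spare states leave the inference almost unchanged, but they provide a route between modes along which the posterior weight never falls by more than a polynomial factor. No description of the secondary modes is needed, and the duality principle transfers the resulting bound from the path to the parameter.

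These are asymptotic guarantees and not practical run lengths. The absolute exponents are large, and the sample size beyond which Theorem 4 applies depends on $K$, $r$ and $\tau^*$. We have not treated misspecified data, a bounded number of copies, or priors which allow a return to an earlier copy. In the last case the overwritten part of a path is no longer governed by separate parameters of bounded dimension, which is what (3.3) uses.
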